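\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\EQ}{\mathbb{E}^{\mathbb{Q}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\done}{\hfill$\Box$\par\medskip}

\begin{document}

\title{The Gain from Stopping in Optimal Investment with Finite Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much a manager can lose when the right to stop investing at any time up to $T$ is replaced by $N$ exit dates. The market is complete with constant coefficients. For the shifted power utility of Jian-Li-Yi (2014), with exponent $\gamma$ and under their standing parameter condition, one fixed date loses a factor of at most $2^\gamma$, and this constant is best possible. No bound independent of $T$ holds over all nonnegative, nondecreasing concave utilities of sublinear power growth. For that class the worst factor, with the dates chosen optimally, is asymptotic to an explicit constant times $(\sqrt T/N)^{1-q}$ as $\sqrt T/N\to\infty$. Here $q\in(0,1)$ is the power at which investment gains just offset discounting. If $N\ge2$ dates must be fixed before the utility and the wealth are known, the worst factor has order $(1+T/N)^{1-q}$ for $N\ge\sqrt T$. Its logarithm is asymptotic to an explicit multiple of $T/N^2$ when $N\to\infty$ and $N^2\log T=o(T)$.

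\vspace{0.2cm}
\noindent{\bf MSC Classification (2020):} 60G40; 91G10; 93E20.
\end{abstract}

\section{Introduction}

An investor who may leave the market before the maturity has two decisions to make: how to trade and when to stop. If the exit date is fixed, only the first remains, and the problem is the classical one of Merton (1971). If it is free, one has a mixed control and stopping problem, which Karatzas-Wang (2000) reduce by duality to a family of pure stopping problems. Jian-Li-Yi (2014) treat the utility $(x+K)^\gamma/\gamma$ over a finite horizon. They find a threshold for $\gamma$ below which the manager stops at once, and study a free boundary above it. Their analysis is extended to option-type payoffs by Guan-Li-Xu-Yi (2015), and to more general concave utilities by Ma-Xing-Zheng (2019), who also approximate the free boundary in closed form. These works describe the optimal rule. They do not bound how much better it can be than a fixed date.

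Comparisons of this kind are familiar for pure stopping. Geske-Johnson (1984) approximate an American put by options with a few exercise dates, and Bunch-Johnson (1992) optimize the positions of those dates. Dupuis-Wang (2005) find the loss from a fine grid of dates, for a fixed payoff and an infinite horizon. Hobson-Neuberger (2016) maximize the value of an American claim over all models consistent with given European prices. Worst-case ratios between values are the subject of prophet inequalities (see Hill-Kertz (1992)). We know of no earlier sharp estimate of such a ratio for investment with stopping.

Our motivation is to see how far the prescription of Jian-Li-Yi (2014), which watches a free boundary continuously, can be simplified. In their model the better of the dates $0$ and $T$ secures the fraction $2^{-\gamma}$ of the optimal value, and no larger fraction can be guaranteed by one date. For general nonnegative concave utilities, let $\Gamma_N(T)$ be the worst ratio of the optimal value to the value with the best $N$ dates. Rounding the stopping time up to a grid gives $\Gamma_N(T)=O(1+T/N)$. We prove that, in a fixed market with Sharpe ratio $a>0$ and a positive discount rate,
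\[
\Gamma_N(T)\sim q\Big(\frac{\kappa\,a\sqrt{2\pi T}}{(1-q)N}\Big)^{1-q}
\qquad\mbox{as }\ \frac{\sqrt T}{N}\to\infty .
\]
Here $\kappa\approx1.146$ is an explicit universal constant. When the discount rate equals the interest rate, $q$ is exactly the threshold found by Jian-Li-Yi (2014). The lower bound comes from a utility with two kinks, which depends on $T$. The same order of growth occurs, at small initial wealth, for their own utility with $\gamma<q$ once the constant $K^\gamma/\gamma$ is subtracted. We also consider dates that must serve all managers at once. A bounded ratio then takes order $T$ dates, against order $\sqrt T$ when the dates are chosen for one manager.

Several tools are borrowed. Besides the duality of Karatzas-Wang (2000), we remove the discounting by a change of measure, as in Beibel-Lerche (1997). Our test strategies pay a fixed amount on a chosen event, as in quantile hedging (see F\"ollmer-Leukert (1999)). The factor $\sqrt T$ has the same origin as the prefactor in Bahadur-Rao (1960).

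We proceed as follows. Section 2 sets up the model and settles the shifted power utility. Section 3 passes to a dual stopping problem for a Brownian motion with drift. Section 4 bounds the gain from stopping, and Section 5 finds the sharp constant and the extremal examples. Section 6 treats dates fixed in advance. Section 7 contains a closing remark.

\section{Model Formulation}

\subsection{The manager's problem}

There is a riskless asset with interest rate $r>0$, and there are finitely many risky assets with a constant excess return vector $\mu\ne0$ and a constant invertible volatility matrix $\sigma$. The filtration $\{\mathcal F_t\}$ is the augmented filtration of the driving Brownian motion $W$. If $\pi_t$ is the vector of amounts held in the risky assets, then wealth satisfies
\begin{equation}
dX_t=(rX_t+\mu'\pi_t)dt+\pi_t'\sigma dW_t,\qquad X_0=x>0 .
\end{equation}
A strategy is admissible if it is progressively measurable, $\int_0^T|\pi_t|^2dt<\infty$ a.s., and $X\ge0$. Put $\theta=\sigma^{-1}\mu$ and $a=|\theta|>0$.

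Let $\mathcal U$ be the class of continuous, concave, nondecreasing functions $U:[0,\infty)\to[0,\infty)$, not identically zero, such that $U(x)=O(x^\gamma)$ at infinity for some $\gamma<1$. Fix a discount rate $\beta>0$. For a nonempty closed set $S\subset[0,T]$, let $\mathcal T_S$ be the set of stopping times with values in $S$, and define
\begin{equation}
V_S=\sup_{\pi,\ \tau\in\mathcal T_S}\mathbb E\big[e^{-\beta\tau}U(X_\tau)\big],\qquad
V=V_{[0,T]},\qquad V_N=\sup_{|S|\le N}V_S .
\end{equation}
These values are positive and finite. Trading is continuous in all of them; only the exit is restricted. We study
\begin{equation}
\Gamma_N(T)=\sup_{U\in\mathcal U,\ x>0}\frac{V}{V_N},\qquad
\overline\Gamma_N(T)=\inf_{|S|\le N}\ \sup_{U\in\mathcal U,\ x>0}\frac{V}{V_S}.
\end{equation}
In $\Gamma_N$ the dates may depend on the utility and the initial wealth, while in $\overline\Gamma_N$ they may not.

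The {\it critical exponent} $q$ is the unique root in $(0,1)$ of
\begin{equation}\label{q}
rq+\frac{a^2q}{2(1-q)}=\beta .
\end{equation}
We also set
\begin{equation}\label{const}
\nu=\frac a{1-q},\qquad m=\frac\beta q+\frac{q\nu^2}2,\qquad
\alpha=\frac{m^2}{2\nu^2}=\beta+\frac{(r-\beta+a^2/2)^2}{2a^2}.
\end{equation}
Throughout, $c$ and $C$ are positive constants that may change from line to line. Unless we say otherwise, they depend only on $(a,r,\beta)$. The standard normal distribution function is denoted by $\Phi$.

\subsection{The shifted power utility}

In this subsection $\beta=r$ and $U(x)=(x+K)^\gamma/\gamma$, with $K>0$ and $0<\gamma<1$. Write $\chi=a^2\gamma/(2(1-\gamma))$. The case of immediate stopping in Theorem 2.1 of Jian-Li-Yi (2014) is $\chi\le r(1-\gamma)$, that is, $\gamma\le q$. Their standing condition is
\begin{equation}\label{JLY}
r(1-\gamma)<\chi<r .
\end{equation}

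\begin{thm}\label{th:power}
If \eqref{JLY} holds, then $V\le2^\gamma\max\{V_{\{0\}},V_{\{T\}}\}$. For each fixed $\gamma$, $r$ and $K$, the supremum of $V/V_1$ over $x$, $T$ and all $a$ satisfying \eqref{JLY} equals $2^\gamma$.
\end{thm}

\pf Let $\lambda=r-(r-\chi)/\gamma$, so that $0<\lambda<r$. The process $Y_t=e^{\lambda(T-t)}X_t+K$ satisfies
\[
dY_t=(r-\lambda)(Y_t-K)dt+\zeta_t'(\theta dt+dW_t),\qquad \zeta_t=e^{\lambda(T-t)}\sigma'\pi_t .
\]
By It\^o's formula, the drift of $Y^\gamma$ is largest for $\zeta=Y\theta/(1-\gamma)$, and it then equals
\[
Y^\gamma\big[\chi+(r-\chi)(1-K/Y)\big]\in[\chi Y^\gamma,\,rY^\gamma].
\]
Hence $e^{-rt}Y_t^\gamma$ is a supermartingale for every admissible strategy. Also $X_t+K\le Y_t$. On the other hand, use the maximizing $\zeta$ until the first time $\tau$ at which $X=0$ or $t=T$. Up to $\tau$, $Y$ solves a linear equation and has all moments, so $e^{-\chi t}Y_t^\gamma$ is a submartingale. Moreover $Y_\tau=X_\tau+K$. Therefore
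\begin{equation}\label{two}
e^{-(r-\chi)T}\,\frac{(xe^{\lambda T}+K)^\gamma}\gamma\le V\le\frac{(xe^{\lambda T}+K)^\gamma}\gamma .
\end{equation}
The discounted Merton value for $x^\gamma/\gamma$ at the date $t$ is $(xe^{\lambda t})^\gamma/\gamma$. Thus $V_{\{T\}}\ge(xe^{\lambda T})^\gamma/\gamma$, while $V_{\{0\}}\ge K^\gamma/\gamma$. The first assertion follows.

Now take $x=Ke^{-\lambda T}$. By subadditivity of $x^\gamma$, convexity in $t$ and $\gamma\lambda<r$,
\[
V_{\{t\}}\le\frac{K^\gamma}\gamma\big(e^{-rt}+e^{-\gamma\lambda(T-t)}\big)\le\frac{K^\gamma}\gamma\big(1+e^{-\gamma\lambda T}\big).
\]
So \eqref{two} gives $V/V_1\ge2^\gamma e^{-(r-\chi)T}/(1+e^{-\gamma\lambda T})$. Let $\chi\uparrow r$ and then $T\to\infty$.
\done

From now on $\beta>0$ and $U\in\mathcal U$ are arbitrary, and $T\ge1$. Replacing $U$ by $U(x\,\cdot)$, we may take $x=1$.

\section{Dual transformation}

Let $H_t=\exp(-(r+a^2/2)t-\theta'W_t)$. We use the standard budget criterion (see Karatzas-Wang (2000)): if $\tau\le T$ is a stopping time and $Y\ge0$ is $\mathcal F_\tau$-measurable, then an admissible strategy with $X_\tau\ge Y$ exists if and only if $\mathbb E[H_\tau Y]\le1$. Define
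\[
R_t=-\frac{\beta t+\log H_t}{1-q}.
\]
By \eqref{q},
\[
H_te^{R_t}=e^{-\beta t+qR_t}=\exp\Big(\frac q{1-q}\theta'W_t-\frac{q^2a^2}{2(1-q)^2}\,t\Big).
\]
This martingale is the density process of a probability $\Q$, under which
\begin{equation}
R_t=mt+\nu B_t
\end{equation}
for a standard Brownian motion $B$. When we speak of passage times, we regard $B$ as defined for all $t\ge0$. Writing $Y=\xi e^{R_\tau}$, we obtain
\begin{equation}\label{static}
V_S=\sup\Big\{\EQ\big[e^{-qR_\tau}U(\xi e^{R_\tau})\big]:\ \tau\in\mathcal T_S,\ \xi\ge0\ \mbox{is $\mathcal F_\tau$-measurable},\ \EQ\xi\le1\Big\}.
\end{equation}
For $\xi>0$ the integrand equals $\xi^q\ell(R_\tau+\log\xi)$, where
\[
\ell(b)=e^{-qb}U(e^b).
\]
Since $U(y/k)\ge U(y)/k$ for $k\ge1$, dropping the constraint $\EQ\xi\le1$ gives
\begin{equation}\label{scale}
\EQ\big[e^{-qR_\tau}U(\xi e^{R_\tau})\big]\le\max\{1,\EQ\xi\}\,V_S .
\end{equation}

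The dual reward and the dual values are
\begin{equation}\label{f}
f(z)=\sup_{\xi\ge0}\big\{e^{-qz}U(\xi e^z)-\xi\big\},\qquad
J_S=\sup_{\tau\in\mathcal T_S}\EQ f(R_\tau),\qquad J=J_{[0,T]} .
\end{equation}
If $\widetilde U(y)=\sup_{x\ge0}(U(x)-xy)$, then $f(z)=e^{-qz}\widetilde U(e^{-(1-q)z})$. Thus $f$ is nonnegative and continuous, grows at most exponentially, and
\begin{equation}\label{mono}
z\mapsto e^{qz}f(z)\quad\mbox{is nondecreasing.}
\end{equation}
As $\EQ e^{-qR_\tau}=\mathbb Ee^{-\beta\tau}\le1$, it follows that
\begin{equation}\label{neg}
e^{-qd}\,\EQ[f(R_\tau-d);\,R_\tau\le d]\le f(0),\qquad d\in\mathbb R .
\end{equation}

\begin{lem}\label{lem:dual}
\begin{itemize}
\item[(1)] For every $d\in\mathbb R$, $\ V_S\le e^{(1-q)d}+e^{-qd}\sup_{\tau\in\mathcal T_S}\EQ f(R_\tau-d)$.
\item[(2)] If $V_S\le1$, then $J_S\le1$.
\item[(3)] If $L\ge1$ and $J\le(1-q)L/q$, then $V\le f(0)+L^{1-q}/q$.
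\end{itemize}
\end{lem}

\pf The definition of $f(z-d)$, applied to $\xi e^d$, gives
\begin{equation}\label{young}
e^{-qz}U(\xi e^z)\le e^{(1-q)d}\xi+e^{-qd}f(z-d),
\end{equation}
and (1) follows from \eqref{static}.

For (2), enumerate the nonnegative rationals starting with $0$, and let $f_n$ be the maximum in \eqref{f} over the first $n$ of them. Then $0\le f_n\uparrow f$. Let $\xi$ be the first maximizer for $f_n(R_\tau)$. By \eqref{scale}, $\EQ f_n(R_\tau)\le\max\{1,\EQ\xi\}-\EQ\xi\le1$. Now let $n\to\infty$.

For (3), take $d=\log L\ge0$. On $\{R_\tau>d\}$ the process has passed through $d$ before $\tau$. The strong Markov property at that passage gives $\EQ[f(R_\tau-d);R_\tau>d]\le J$. By (1) and \eqref{neg}, $V\le L^{1-q}+f(0)+L^{-q}J$.
\done

For a finite set $S$ we shall use part (1) with $d=-\log L$, in the form
\begin{equation}\label{sum}
V_S\le L^{q-1}+L^q\sum_{t\in S}\EQ f(R_t+\log L),\qquad L>0 .
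\end{equation}

We record three facts about $R$. First, put $c_0=e^{-q(m+\nu)}(\Phi(1)-\frac12)$. For $0\le s\le1$ we have $0\le R_s\le m+\nu$ on $\{0\le B_s\le\sqrt s\}$. Hence every nonnegative $f$ with property \eqref{mono} satisfies
\begin{equation}\label{round}
\EQ f(z+R_s)\ge c_0f(z),\qquad 0\le s\le1 .
\end{equation}
So rounding a stopping time up to a grid of mesh one preserves at least the fraction $c_0$ of its conditional reward.

Second, let $p_t$ be the density of $R_t$. The sum of a nonnegative unimodal function over a grid of mesh $\Delta$ is at most its maximum plus $\Delta^{-1}$ times its integral. The function $t\mapsto p_t(z)$ is unimodal on $[\Delta,\infty)$, and $\int_0^\infty p_t(z)dt\le1/m$. Therefore
\begin{equation}\label{visits}
\sum_{i\ge1}p_{i\Delta}(z)\le\omega(\Delta):=\frac1{\nu\sqrt{2\pi\Delta}}+\frac1{m\Delta},\qquad z\in\mathbb R .
\end{equation}

Third, for $z>0$ the passage time $\eta_z=\inf\{t:R_t=z\}$ has mean $z/m$ and variance $\nu^2z/m^3$, and it is asymptotically normal as $z\to\infty$. Its density, extended by zero to $t\le0$, satisfies
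\begin{equation}\label{g}
g_z(t)=\frac z{\nu\sqrt{2\pi t^3}}\exp\Big(-\frac{(z-mt)^2}{2\nu^2t}\Big),\qquad
\frac{g_z'(t)}{g_z(t)}=\frac{z^2-m^2t^2-3\nu^2t}{2\nu^2t^2}.
\end{equation}
If $A\ge2$ and $z\ge mT+A\nu\sqrt T$, the last quotient is at least $mA/(\nu\sqrt T)$ on $(0,T]$. In that case
\begin{equation}\label{shift}
g_z(t-w)\le\exp\Big(-\frac{mAw}{\nu\sqrt T}\Big)g_z(t),\qquad t\le T,\ w\ge0 .
\end{equation}

\section{Bounding the gain from stopping}

\begin{thm}\label{th:order}
For all $T\ge1$ and $N\ge1$, we have $\Gamma_N(T)\le C(1+\sqrt T/N)^{1-q}$.
\end{thm}

Multiplying $U$ by a constant, we may assume that $V_N=1$. By Lemma \ref{lem:dual}(2), $J_S\le1$ whenever $|S|\le N$. The choice $S=\{0\}$ gives $U(1)\le1$ and $f(0)\le1$. The proof of the theorem rests on two lemmas.

\begin{lem}\label{lem:window}
Let $V_N=1$, and let $I\subset[0,T]$ be a closed interval of length at most $w$. Then every stopping time $\tau\le T$ satisfies
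\[
\EQ[f(R_\tau);\,\tau\in I]\le c_0^{-1}(1+w/N).
\]
\end{lem}

\pf Consider the points of $I$ at an integer distance from its right endpoint. They can be split into at most $1+w/N$ sets of at most $N$ points each. On $\{\tau\in I\}$, round $\tau$ up to the next such point $\tau'$. For each set $S$ of the partition, the time equal to $\tau'$ on $\{\tau\in I,\tau'\in S\}$ and to $\max S$ elsewhere belongs to $\mathcal T_S$. Hence $\EQ[f(R_{\tau'});\tau\in I,\tau'\in S]\le1$. Sum over the sets and apply \eqref{round}.
\done

\begin{lem}\label{lem:nearfar}
Let $V_N=1$, $A\ge2$ and $b_A=mT+A\nu\sqrt T$. Then
\begin{align}
&f(z)\le C_A\big(1+\sqrt T/N\big),\qquad 0\le z\le b_A,\label{near}\\
&\EQ[f(R_\tau);\,R_\tau\ge b_A]\le C\Big(1+\frac{\sqrt T}{AN}\Big),\qquad \tau\in\mathcal T_{[0,T]},\label{far}
\end{align}
where $C_A$ may depend on $A$ but $C$ does not.
\end{lem}

\pf Let $0<z\le b_A$ and $t=\min\{z/m,T\}$. Then $\Q(\eta_z\le t)\ge\Q(R_t\ge z)\ge\Phi(-A)$. Since $z\ge mt$,
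\[
\Q(\eta_z<t-w)\le\Q\Big(\nu\max_{s\le T}B_s\ge mw\Big)=2\Phi\Big(-\frac{mw}{\nu\sqrt T}\Big).
\]
This is at most $\Phi(-A)/2$ when $w$ is a large multiple of $\sqrt T$, the multiple depending on $A$. Lemma \ref{lem:window}, with $\tau=\eta_z\wedge T$ and $I=[t-w,t]\cap[0,T]$, now gives \eqref{near}.

For \eqref{far}, write $b=b_A$ and
\[
F(t)=\sup_{\tau\le t}\EQ[f(R_\tau);\,\tau\ge\eta_b],\qquad G(s)=\sup_{\tau\le s}\EQ f(b+R_\tau),
\]
with $F(t)=0$ for $t<0$. Both functions are finite. By the strong Markov property, $F(t)=\int_0^tg_b(s)G(t-s)ds$ for $t\ge0$. Take $w=\nu\sqrt T/(mA)$. From \eqref{shift},
\[
F(T-w)=\int_0^Tg_b(s-w)G(T-s)\,ds\le e^{-1}F(T).
\]
Splitting according to whether $\tau\le T-w$ and using Lemma \ref{lem:window}, we also have
\[
F(T)\le F(T-w)+c_0^{-1}(1+w/N).
\]
Hence $F(T)\le2c_0^{-1}(1+w/N)$, which implies \eqref{far}.
\done

\noindent{\bf Proof of Theorem \ref{th:order}:} Lemma \ref{lem:nearfar} with $A=2$ and \eqref{neg} with $d=0$ give $J\le C(1+\sqrt T/N)$. Apply Lemma \ref{lem:dual}(3).
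\done

\section{The sharp constant and the extremal utilities}

Denote
\begin{equation}
\Lambda=\frac{\nu\sqrt{2\pi T}}N,\qquad
\kappa=1+\max_{u\ge0}\big(e^{u^2/2}-1\big)\Phi(-u)\approx1.146 .
\end{equation}
The maximum is attained, since the function vanishes at $0$ and tends to $0$ at infinity. Note that $\Lambda\to\infty$ forces $T\to\infty$, and that $\log\Lambda=O(\log T)$ in this limit.

\begin{thm}\label{th:sharp}
Fix $a,r,\beta>0$. As $\sqrt T/N\to\infty$, with $N$ either bounded or unbounded,
\begin{equation}\label{main}
\Gamma_N(T)=(1+o(1))\,q\,(\kappa\Lambda)^{1-q}.
\end{equation}
Moreover, $c(1+\sqrt T/N)^{1-q}\le\Gamma_N(T)\le C(1+\sqrt T/N)^{1-q}$ for all $T\ge1$ and $N\ge1$.
\end{thm}

We need three lemmas. The first two give the upper bound in \eqref{main}, and the third constructs the example.

\begin{lem}\label{lem:test}
Fix $A\ge2$ and $0<\varepsilon<1$. Let $V_N=1$, $0<t\le T$, $n\in\{1,\dots,N\}$ and $L=\nu\sqrt{2\pi t}/n$. Let $u_1,\dots,u_k\in[0,A]$ have mutual distances at least $\varepsilon$, and put $b_j=mt+u_j\nu\sqrt t$. Then
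\[
\sum_{j=1}^k\Big(\frac{\ell(b_j)}q\Big)^{\frac1{1-q}}e^{-u_j^2/2}\le(1+o(1))L\qquad\mbox{as }L\to\infty,
\]
uniformly in $U,T,N,t,n$ and the points $u_j$.
\end{lem}

\pf Set
\[
Z=\sum_j\ell(b_j)^{\frac1{1-q}}e^{-u_j^2/2},\qquad y_j=\ell(b_j)^{\frac1{1-q}}/Z .
\]
Then $\sum_jy_je^{-u_j^2/2}=1$, $y_j\le e^{A^2/2}$ and $k\le1+A/\varepsilon$. Fix a small $\delta>0$ and discard the indices with $y_j<\delta$. The remaining ones satisfy
\begin{equation}\label{weights}
1-k\delta\le\sum_jy_je^{-u_j^2/2}\le1 .
\end{equation}
For these indices put
\[
I_j=\big[b_j-\log(y_jL),\ b_j-\log(\delta y_jL)\big],\qquad I=\bigcup_jI_j,
\]
and take the dates $S=\{t-i\sqrt L:0\le i<n\}$. We have $n\sqrt L=o(\sqrt t)$ and $\log L=o(\sqrt t)$. So for large $L$ the dates lie in $(0,T]$, the intervals $I_j$ are disjoint, and
\begin{equation}\label{dens}
\sum_{s\in S}p_s(z)=(1+o(1))\frac{e^{-u_j^2/2}}L,\qquad\mbox{uniformly for }z\in I_j .
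\end{equation}

Stop at the first date $s\in S$ with $R_s\in I$, and choose $\xi=e^{b_j-R_s}$ if $R_s\in I_j$. If there is no such date, stop at $t$ with $\xi=0$. By \eqref{weights} and \eqref{dens}, for large $L$,
\[
\EQ\xi\le\sum_j\int_{I_j}e^{b_j-z}\sum_{s\in S}p_s(z)\,dz\le(1+o(1))(1-\delta)\le1 .
\]
If every visit to $I_j$ at a date of $S$ were rewarded, the reward from $I_j$ in \eqref{static} would be
\[
\ell(b_j)\int_{I_j}e^{q(b_j-z)}\sum_{s\in S}p_s(z)\,dz=(1+o(1))\,\ell(b_j)(y_jL)^q\,\frac{1-\delta^q}q\,\frac{e^{-u_j^2/2}}L .
\]
Only the first visit to $I$ is rewarded. By the Markov property and \eqref{visits}, the expected number of later visits is at most
\[
k\log(1/\delta)\,\omega(\sqrt L)\sum_{s\in S}\Q(R_s\in I)=o(1/L).
\]
One visit to $I_j$ is worth at most $\ell(b_j)(y_jL)^q$, so omitting the later visits changes the reward from $I_j$ by a factor $1+o(1)$. Finally, $\ell(b_j)y_j^q=Z^{1-q}y_j$. Summing over $j$ and using \eqref{weights},
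\[
1\ge V_S\ge(1+o(1))(1-\delta^q)(1-k\delta)\,\frac{(Z/L)^{1-q}}q .
\]
Since $\delta$ is arbitrary, the lemma follows.
\done

\begin{lem}\label{lem:J}
Let $c_q=(1-q)q^{(1+q)/(1-q)}$. If $V_N=1$, then $J\le(1+o(1))c_q\kappa\Lambda$ as $\Lambda\to\infty$, uniformly in $U$.
\end{lem}

\pf Fix $A\ge2$ and $0<\varepsilon<1$, and define
\[
h(b)=\frac1\Lambda\Big(\frac{\ell(b)}q\Big)^{\frac1{1-q}},\qquad h^*(b)=\max_{[0,b]}h .
\]

{\it Step 1: levels below $mT$.} We show that
\begin{equation}\label{bulk}
h^*(mT)\le1+o(1).
\end{equation}
For $0<t\le T$ take $n=\lceil N\sqrt{t/T}\rceil\le N$. The corresponding $L$ satisfies
\[
\frac1\Lambda\le\frac1L\le\frac1\Lambda+\frac1{\nu\sqrt{2\pi t}} .
\]
Given $\delta>0$, Lemma \ref{lem:test} with $k=1$ and $u_1=0$ therefore provides $t_0$ such that $h(mt)\le1+\delta$ for $t_0\le t\le T$ and large $\Lambda$. For $0\le b\le mt_0$, concavity gives $\ell(b)\le e^{(1-q)b}U(1)\le e^{(1-q)mt_0}$, so $h(b)=O(1/\Lambda)$. This proves \eqref{bulk}.

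{\it Step 2: from $h$ to $f$.} Let $0\le z\le b_A$. By \eqref{young} with $d=-1$, the expression maximized in \eqref{f} is negative for $\xi>Cf(z+1)$. By \eqref{near}, with $A+1$ in place of $A$, we have $f(z+1)=O(\Lambda)$. Thus, for large $\Lambda$, only the values with $\log\xi\le\varepsilon\nu\sqrt T$ matter. Those with $\xi\le e^{-z}$ contribute at most $U(1)\le1$. For the others, use
\[
\sup_{\xi\ge0}(l\xi^q-\xi)=(1-q)q^{\frac q{1-q}}\,l^{\frac1{1-q}},\qquad l\ge0 .
\]
We obtain
\begin{equation}\label{fh}
f(z)\le1+c_q\Lambda\,h^*\big(z+\varepsilon\nu\sqrt T\big),\qquad0\le z\le b_A .
\end{equation}

{\it Step 3: levels just above $mT$.} Cover $[0,A+\varepsilon]$ by consecutive closed cells of length $\varepsilon$, all contained in $[0,A+2]$. In each cell choose a maximizer of $u\mapsto h(mT+u\nu\sqrt T)$. Select a cell with the largest maximum, remove it and its neighbours, and repeat until no cell is left. Let $u_j$ be the maximizers in the selected cells and $h_j$ their values. The $u_j$ have mutual distances at least $\varepsilon$. For each $u\in[0,A+\varepsilon]$ there is a $j$ with
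\begin{equation}\label{select}
u_j\le u+2\varepsilon,\qquad h(mT+u\nu\sqrt T)\le h_j .
\end{equation}
Put $y_j=h_je^{-u_j^2/2}$. Lemma \ref{lem:test}, with $t=T$, $n=N$ and $A+2$ in place of $A$, gives $\sum_jy_j\le1+o(1)$. In particular,
\begin{equation}\label{excess}
(h_j-1)^+\le h_j-y_j+o(1)=y_j\big(e^{u_j^2/2}-1\big)+o(1).
\end{equation}

Let $M_T=(\max_{t\le T}R_t-mT)/(\nu\sqrt T)$. By time reversal, $\max_{t\le T}R_t-R_T$ is stochastically dominated by the finite variable $\sup_{t\ge0}(-R_t)$. Hence the distribution function of $M_T$ converges uniformly to $\Phi$. On $\{0\le R_\tau\le b_A\}$, \eqref{bulk} and \eqref{select} give
\[
h^*\big(R_\tau+\varepsilon\nu\sqrt T\big)\le1+o(1)+\sum_j(h_j-1)^+\one_{\{M_T\ge u_j-3\varepsilon\}} .
\]
By \eqref{excess}, the expectation of the right side is at most $\kappa_{A,\varepsilon}+o(1)$, where
\[
\kappa_{A,\varepsilon}=1+\max_{0\le u\le A+2}\big(e^{u^2/2}-1\big)\Phi(3\varepsilon-u).
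\]
Combining this with \eqref{neg}, \eqref{far} and \eqref{fh}, we find $J/\Lambda\le c_q\kappa_{A,\varepsilon}+C/A+o(1)$. Let $\Lambda\to\infty$, then $\varepsilon\to0$, and then $A\to\infty$.
\done

We turn to the example. Let $u>0$ attain the maximum that defines $\kappa$, and set
\[
b_1=mT-T^{3/4},\qquad b_2=mT+u\nu\sqrt T,\qquad y_1=1,\qquad y_2=e^{u^2/2}.
\]
Note that $y_1\Phi(u)+y_2\Phi(-u)=\kappa$. Let $U_T$ be the least nonnegative, nondecreasing concave function on $[0,\infty)$ with
\[
U_T(e^{b_j})\ge y_j^{1-q}e^{qb_j},\qquad j=1,2 .
\]
It is piecewise linear and bounded, and $U_T(0)=0$.

\begin{lem}\label{lem:example}
For the utility $U_T$ and $x=1$, as $\Lambda\to\infty$,
\[
V\ge(1-o(1))\kappa^{1-q},\qquad V_N\le(1+o(1))\Lambda^{q-1}/q .
\]
\end{lem}

\pf Put $z_j=b_j-\log(y_j/\kappa)$ and $t_*=T-(z_2-z_1)/m-T^{2/5}$. Wait until $\eta_{z_1}$. If $\eta_{z_1}>t_*$, stop at once with $\xi=y_1/\kappa$. Otherwise continue until $\eta_{z_2}$, and stop with $\xi=y_2/\kappa$. If $T$ comes first, stop at $T$ with $\xi=0$.

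Asymptotic normality gives $\Q(\eta_{z_1}\le t_*)\to\Phi(-u)$ and $\Q(\eta_{z_1}\le T)\to1$. The difference $\eta_{z_2}-\eta_{z_1}$ has mean $(z_2-z_1)/m$ and standard deviation $O(T^{3/8})=o(T^{2/5})$. Hence the rule stops at $z_1$ and at $z_2$ with probabilities tending to $\Phi(u)$ and $\Phi(-u)$, respectively. It follows that $\EQ\xi\to1$. The reward at $z_j$ is $(y_j/\kappa)^q\ell(b_j)\ge\kappa^{-q}y_j$. Now \eqref{scale} gives the first estimate.

An increasing affine function dominates $U_T$ exactly when it is nonnegative at $0$ and satisfies the two inequalities defining $U_T$. Consequently
\[
f(z)=\max_{j=1,2}\varphi_j(z-b_j),\qquad
\varphi_j(z)=\big(y_j^{1-q}e^{-qz}-e^{-z}\big)^+,\qquad
\int_{\mathbb R}\varphi_j(z)\,dz=\frac{1-q}q\,y_j .
\]
We claim that
\begin{equation}\label{claim}
\sup_{0\le t\le T}\ \sum_{j=1}^2\EQ\varphi_j(R_t+\log\Lambda-b_j)\le\frac{1-q}q\cdot\frac{1+o(1)}{\nu\sqrt{2\pi T}} .
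\end{equation}
The functions $\varphi_j$ do not depend on $T$. They are bounded, vanish on a left half-line and decay exponentially on the right. So, up to an error $o(T^{-1/2})$, we may restrict the $j$-th expectation to the event $|R_t-b_j|\le T^{1/4}$.

If $t\le T-2T^{3/4}/m$, both events have probability $O(e^{-c\sqrt T})$. For the remaining $t$ we have $t/T\to1$. At least one of $b_1,b_2$ is at distance $T^{3/4}/2$ or more from $mt$, so its event again has probability $O(e^{-c\sqrt T})$. For either $j$, and $|z-b_j|\le T^{1/4}$,
\[
p_t(z)\le\frac{1+o(1)}{y_j\,\nu\sqrt{2\pi T}} .
\]
For $j=1$ this bounds the maximum of the density, and for $j=2$ it follows from $t\le T$. Multiplying by $\int\varphi_j$ proves \eqref{claim}. Finally, \eqref{sum} with $L=\Lambda$ gives
\[
V_N\le\Lambda^{q-1}\Big(1+(1+o(1))\frac{1-q}q\Big).
\]
\done

\noindent{\bf Proof of Theorem \ref{th:sharp}:} Let $V_N=1$. By Lemma \ref{lem:J}, we may apply Lemma \ref{lem:dual}(3) with $L=(1+o(1))q^{2/(1-q)}\kappa\Lambda$. This gives $V\le1+(1+o(1))q(\kappa\Lambda)^{1-q}$. Lemma \ref{lem:example} gives the matching lower bound, so \eqref{main} holds. The last assertion follows from \eqref{main}, Theorem \ref{th:order} and $\Gamma_N\ge1$.
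\done

\noindent{\bf Remark:} The kinks are not essential. Let $\rho_\varepsilon$ be a smooth probability density supported in $[-\varepsilon,\varepsilon]$, and let $U^\varepsilon(x)=\int U(xe^s)\rho_\varepsilon(s)ds+\varepsilon\sqrt x$. This utility is smooth on $(0,\infty)$, strictly increasing and strictly concave, and it satisfies the Inada conditions. Since $e^{-\varepsilon}U\le U^\varepsilon\le e^\varepsilon U+\varepsilon\sqrt x$, restricting to such utilities changes neither $\Gamma_N$ nor $\overline\Gamma_N$.

\medskip
The order of growth is also attained by familiar utilities that do not depend on $T$.

\begin{thm}\label{th:fixed}
Let $U\in\mathcal U$ satisfy $U(y)\le C_0\min\{y,y^\gamma\}$ for all $y\ge0$, where $0<\gamma<q$. At the initial wealth $x=e^{-mT/2}$,
\[
V/V_N\ge c\,(1+\sqrt T/N)^{1-q},\qquad T\ge1,\ N\ge1,
\]
where $c>0$ may depend on $U$. This applies to $1-e^{-y}$, to $\log(1+y)$, and to $\big((y+K)^\gamma-K^\gamma\big)/\gamma$ with $K>0$ and $0<\gamma<q$.
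\end{thm}

\pf Since $V\ge V_N$, we may assume that $\Lambda$ is large. The dual reward $f$ of $U$ vanishes on a left half-line and is $O(e^{-(q-\gamma)z/(1-\gamma)})$ on the right, so it is bounded and integrable. The ratio $V/V_N$ is unchanged if we use initial wealth $1$ and the utility $x^{-q}U(x\,\cdot)$, whose dual reward is $f(z-mT/2)$.

For this problem, stopping at $\eta_{mT/2}\wedge T$ with $\xi=1$ gives $V\ge U(1)/2$. Moreover, $\EQ f(R_t+\log\Lambda-mT/2)=O(T^{-1/2})$ uniformly in $t$. For $t\ge T/4$ this follows from $p_t\le CT^{-1/2}$, and for $t<T/4$ from the Gaussian tail bound. Hence \eqref{sum} gives $V_N=O(\Lambda^{q-1})$.
\done

\noindent{\bf Remark:} Let $\beta=r$ and $\gamma<q$. With the utility $(y+K)^\gamma/\gamma$ the manager stops at once, so $V/V_1=1$. Subtracting $K^\gamma/\gamma$ produces a gain of the largest possible order. Additive constants matter here because they are discounted.

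\section{Exit dates fixed in advance}

We now require one set of dates for all utilities and all initial wealths. Recall $\alpha$ from \eqref{const}. If $\beta=r$, then $\alpha=r+a^2/8$.

\begin{thm}\label{th:common}
Let $T\ge1$, $N\ge2$ and $n_0=\lceil m/(q\nu^2)\rceil+1$.
\begin{itemize}
\item[(1)] If $N\ge\sqrt T$, then $c(1+T/N)^{1-q}\le\overline\Gamma_N(T)\le C(1+T/N)^{1-q}$.
\item[(2)] If $N\le\sqrt T$, then
\[
\frac14\Big(\frac1N\,e^{\alpha T/(N+n_0)^2}\Big)^{1-q}\le\overline\Gamma_N(T)\le C\Big(\sqrt T\,e^{\alpha T/(N-1)^2}\Big)^{1-q},
\]
and the upper bound holds for the dates $Tj^2/(N-1)^2$, $0\le j\le N-1$.
\end{itemize}
In particular, $\log\overline\Gamma_N(T)\sim(1-q)\alpha T/N^2$ when $N\to\infty$ and $N^2\log T=o(T)$.
\end{thm}

We first analyze two sets of dates, and then give a criterion for lower bounds.

\begin{lem}\label{lem:quad}
Suppose that $V_S=1$ and that $S$ contains $j^2\delta^2$ for $j=0,\dots,n$, where $n\ge1$ and $\delta\ge1$. Then
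\begin{equation}\label{quad}
f(z)\le Cn\delta\,e^{\alpha\delta^2},\qquad0\le z\le mn^2\delta^2 .
\end{equation}
If in addition $n\delta=\sqrt T$, then $J\le C\sqrt T\,e^{\alpha\delta^2}$.
\end{lem}

\pf By Lemma \ref{lem:dual}(2) and \eqref{mono}, we have $f(0)\le1$ and
\begin{equation}\label{point}
1\ge\EQ f(R_t)\ge e^{-q}f(z)\min_{[z,z+1]}p_t,\qquad t\in S,\ t>0 .
\end{equation}
The intervals $[m\delta^2(j^2-j),\,m\delta^2(j^2+j)]$, $1\le j\le n$, cover $[0,mn^2\delta^2]$. If $z$ lies in the $j$-th interval, $t=j^2\delta^2$ and $y\in[z,z+1]$, then
\[
\frac{(y-mt)^2}{2\nu^2t}\le\frac{(mj\delta^2+1)^2}{2\nu^2j^2\delta^2}\le\alpha\delta^2+C .
\]
Together with \eqref{point}, this proves \eqref{quad}.

Let $n\delta=\sqrt T$ and $b=mT+2\nu\sqrt T$. Taking $t=T$ in \eqref{point} gives $f\le C\sqrt T$ on $[mT,b]$. By \eqref{mono}, there is a positive measure $M$ on $[b,\infty)$ with
\[
f(z)\one_{\{z\ge b\}}=\int\psi_y(z)\,M(dy),\qquad\psi_y(z):=e^{-q(z-y)}\one_{\{z\ge y\}} .
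\]
For any $\tau\le T$ we have $\EQ\psi_y(R_\tau)\le\Q(\eta_y\le T)$. For $y\ge b$, apply \eqref{round} to $\psi_y$, and \eqref{shift} with $A=2$ and $w=1$. This gives
\[
\EQ\psi_y(R_T)\ge c_0\,\Q(T-1\le\eta_y\le T)\ge c_0\big(1-e^{-2m/(\nu\sqrt T)}\big)\Q(\eta_y\le T).
\]
Integrating in $y$, we get $\EQ[f(R_\tau);R_\tau\ge b]\le C\sqrt T\,\EQ f(R_T)\le C\sqrt T$. The event $\{R_\tau\le0\}$ is covered by \eqref{neg}.
\done

\begin{lem}\label{lem:periodic}
There is an integer $\Delta_0\ge1$, depending only on $(a,r,\beta)$, with the following property. Let $\Delta$ be an integer with $\Delta_0\le\Delta\le\sqrt T$, and let
\[
S=\{j^2:0\le j\le\Delta\}\cup\{T-i\Delta:0\le i\le T/\Delta\}.
\]
Then $|S|\le4T/\Delta$, and $V_S=1$ implies $J\le C\Delta$.
\end{lem}

\pf We have $|S|\le\Delta+2+T/\Delta\le4T/\Delta$. Put $b=m\Delta^2$. By \eqref{neg} and by \eqref{quad} with $\delta=1$,
\[
\EQ[f(R_\tau);\,R_\tau\le b]\le C\Delta .
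\]
It remains to bound the reward collected after $\eta_b$.

For $t\le T$, let $\Psi(t)$ be the supremum of $\EQ f(b+R_\vartheta)$ over stopping times $\vartheta\ge0$ with $t+\vartheta\in\{T,T-\Delta,T-2\Delta,\dots\}$. For $t>T$ set $\Psi(t)=0$. Backward induction shows that $\Psi$ is measurable. Also $\Psi(t+\Delta)\le\Psi(t)$, because replacing $t$ by $t+\Delta$ only removes a permitted value of $\vartheta$.

Round $\tau$ up to the grid $\{T,T-1,\dots\}$ and split this grid into its $\Delta$ residue classes. By \eqref{round} and the strong Markov property,
\[
\EQ[f(R_\tau);\,\tau\ge\eta_b]\le c_0^{-1}\sum_{s=0}^{\Delta-1}D_s,\qquad D_s:=\int_0^\infty g_b(t-s)\Psi(t)\,dt .
\]
The class $s=0$ is contained in $S$, so $D_0\le J_S\le1$. It suffices to show that $D_s\le CD_0$.

By \eqref{g}, $g_b$ is unimodal with mode $t_*=\Delta^2+O(1)$. If $\Delta_0$ is large enough, then $t_*>\Delta$ and $c/\Delta\le g_b\le C/\Delta$ on $[t_*-\Delta,t_*]$. For $t\le t_*$ we have $g_b(t-s)\le g_b(t)$, so this range contributes at most $D_0$ to $D_s$. The range $t>t_*$ contributes at most
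\[
\int_{t_*-\Delta}^{t_*}\Psi(t)\sum_{i\ge1}g_b(t+i\Delta-s)\,dt
\le\Big(g_b(t_*)+\frac1\Delta\Big)\int_{t_*-\Delta}^{t_*}\Psi(t)\,dt\le CD_0 .
\]
\done

For a finite set $S$, define $P_S(z)=\sum_{t\in S}\EQ\big[e^{-q(R_t-z)};\,R_t\ge z\big]$.

\begin{lem}\label{lem:cap}
Suppose that $z\ge0$, $L>0$, $P_S(z)\le1/L$ and $z+\log L\le mT$. Then $V/V_S\ge L^{1-q}/4$ for some $U\in\mathcal U$.
\end{lem}

\pf We may assume that $L\ge1$. Put $b=z+\log L$ and $U(y)=e^{-(1-q)b}\min\{y,e^b\}$. Then $\ell(b)=1$, so $V\ge\Q(\eta_b\le T)\ge1/2$. Also $f(y)\le e^{-q(y-b)}\one_{\{y\ge b\}}$. Hence \eqref{sum} gives $V_S\le L^{q-1}+L^qP_S(z)\le2L^{q-1}$.
\done

\noindent{\bf Proof of Theorem \ref{th:common}:} We begin with the upper bounds. For each set $S$ below, $0\in S$, and we normalize $U$ so that $V_S=1$. By Lemma \ref{lem:dual}(3), it is enough to bound $J$.

In case (2), use Lemma \ref{lem:quad} with $n=N-1$ and $\delta=\sqrt T/n$. In case (1), let $\Delta=\max\{\Delta_0,\lceil4T/N\rceil\}$, so that $\Delta\le C(1+T/N)$. If $\Delta\le\sqrt T$, Lemma \ref{lem:periodic} provides at most $N$ dates with $J\le C\Delta$. If $\Delta>\sqrt T$, use Lemma \ref{lem:quad} with $n=\min\{N-1,\lfloor\sqrt T\rfloor\}$. Then $\delta=\sqrt T/n\in[1,2]$, and $J\le C\sqrt T\le C\Delta$.

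For the lower bounds, let $S$ be any set of at most $N$ dates. Since $\int_{\mathbb R}P_S(z)dz=|S|/q$, some $z\in[0,mT/2]$ satisfies $P_S(z)\le1/L$ with $L=qmT/(2N)$. As $\log L\le L\le mT/2$, Lemma \ref{lem:cap} applies. Thus
\begin{equation}\label{always}
\overline\Gamma_N(T)\ge\max\Big\{1,\ \frac14\Big(\frac{qmT}{2N}\Big)^{1-q}\Big\}\qquad\mbox{for every }N,
\end{equation}
which completes case (1).

In case (2), put $\delta=\sqrt T/(N+n_0)$. One of the $N+1$ open intervals
\[
\big(j^2\delta^2,\,(j+1)^2\delta^2\big),\qquad n_0-1\le j\le N+n_0-1,
\]
contains no date of $S$. For this $j$ take $z=mj(j+1)\delta^2$. The date $0$ contributes nothing to $P_S(z)$. A date $0<t\le j^2\delta^2$ contributes at most
\[
\Q(R_t\ge z)\le\exp\Big(-\frac{(z-mt)^2}{2\nu^2t}\Big)\le e^{-\alpha\delta^2}.
\]
For a date $t\ge(j+1)^2\delta^2$, let $v=m/(\nu^2(j+1))\le q$. The contribution is at most
\[
\EQ e^{-v(R_t-z)}=\exp\Big(vz-\big(vm-\tfrac12v^2\nu^2\big)t\Big)\le e^{-\alpha\delta^2},
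\]
because the exponent decreases in $t$ and equals $-\alpha\delta^2$ at $t=(j+1)^2\delta^2$. Hence $P_S(z)\le1/L$ with $L=e^{\alpha\delta^2}/N$. Finally, $\alpha\le m(j+1)$, so $z+\log L\le m(j+1)^2\delta^2\le mT$. Lemma \ref{lem:cap} completes the proof.
\done

\noindent{\bf Financial meanings:} Suppose that the ratio between the value with free stopping and the value with $N$ exit dates is to stay bounded, over all of $\mathcal U$ and all initial wealths, as the horizon grows. If each manager chooses the dates, order $\sqrt T$ dates are necessary and sufficient, by Theorem \ref{th:sharp}. If one schedule must serve all managers, order $T$ dates are necessary and sufficient, by \eqref{always} and Theorem \ref{th:common}(1).

\section{Concluding remark}

The threshold exponent $q$ arises for power utility as the point where immediate stopping ceases to be optimal. We have shown that it also governs the largest possible gain from stopping over the whole class $\mathcal U$. These are worst-case statements in a fixed market with constant coefficients, and the examples place the initial wealth far below the scale at which the utility bends. For dates chosen by the manager, the asymptotic constant is exact. For dates fixed in advance, we have found the order when $N\ge\sqrt T$ and the logarithmic asymptotics when $1\ll N\ll\sqrt{T/\log T}$; we have not determined the multiplicative constants in that problem.

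\end{document}
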